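# Sharp lower bounds for estimating the density of the sample maximum

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $g_n$ be the density of the maximum of $n$ independent observations from a density $f$, and let $f_n$ be any estimate of $g_n$ based on these observations. We show that for every $\varepsilon\in(0,1)$ there is a scale mixture $f$ of centered normal densities such that, with probability at least $1-\varepsilon$,

$$\int|f_n-g_n|\geqslant(1-\varepsilon)\Big(1+\int|f_n|\Big)\quad\text{for all } n.$$

The constant $1/49$ of Beirlant and Devroye can thus be replaced by any number below 1, and by any number below 2 if the estimates are densities. Both values are optimal. Given any $a_n\to\infty$, the $(1-1/n)$-quantile of $f$ can be kept below $\exp(a_n\log^2n)$ for large $n$. Among bounded unimodal densities this tail condition is sharp: the result fails for bounded $a_n$, and if $a_n\to0$, no positive constant is a lower bound for all estimates and all $n$.

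*MSC:* primary 62G07; secondary 62G32, 62C20

*Keywords:* Density estimation; Sample maximum; Individual lower bounds; Unimodality; Metric entropy

## 1. Introduction and main result

Let $X_1,X_2,\dots$ be independent random variables with a common unknown density $f$ and distribution function $F$. We wish to estimate the density $g_n=nfF^{n-1}$ of $Y_n=\max(X_1,\dots,X_n)$. An estimate is a measurable function $f_n(x)=f_n(x;X_1,\dots,X_n)$, and its error is $\|f_n-g_n\|$, where $\|\cdot\|$ is the $L_1$ norm. We assume that $f_n$ is integrable in $x$, since otherwise the error is infinite.

When $f$ itself is the target, consistent estimates exist, but convergence can be arbitrarily slow. Devroye (1983) proved this along a subsequence, and Birgé (1986) for all $n$; see also Devroye (1995). For $g_n$, Beirlant and Devroye (1999) showed that consistency itself fails.

**Theorem 1** (Beirlant and Devroye). *For every sequence of estimates $f_n$, some density $f$ satisfies $\mathbf E\|f_n-g_n\|\geqslant1/49$ for all $n$.*

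They add that $f$ may be taken infinitely differentiable and, with a smaller constant, bounded and unimodal. Lower bounds for estimating $F^n$ in the supremum norm appear in the same paper and in Novak (2009, 2010). Mossel and Ohannessian (2015) give a related impossibility result for the relative error in estimating $1-F(Y_n)$. On the positive side, Moriyama (2022) studies estimates of the density of a maximum under explicit tail expansions. We know of no earlier improvement of the constant in Theorem 1.

In this paper we find the best constant, and determine how heavy the tail of a bounded unimodal counterexample has to be. Tails are measured by a positive sequence $a_n$ through the condition

$$1-F\big(\exp(a_n\log^2n)\big)\leqslant\frac1n\quad\text{for all large } n.\tag{1}$$

The choice $a_n=1/(p\log n)$ corresponds to the tail $x^{-p}$, and $a_n\equiv\lambda$ to the tail $\exp(-\sqrt{(\log x)/\lambda})$.

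**Main Theorem.** *Let $\varphi$ be a density with $\varphi\leqslant1$, $\int|x|\varphi(x)\,dx\leqslant1$ and $\int_0^\infty\varphi\geqslant1/2$. Let $\varepsilon\in(0,1)$ and $a_n\to\infty$. For every sequence of estimates $f_n$ there is a mixture*

$$f(x)=\sum_{j\geqslant1}\frac{p_j}{\sigma_j}\,\varphi\Big(\frac x{\sigma_j}\Big),\qquad\sigma_j\geqslant1,$$

*that satisfies (1) and for which*

$$\mathbf P\Big\{\inf_{n\geqslant1}\frac{\|f_n-g_n\|}{1+\|f_n\|}\geqslant1-\varepsilon\Big\}\geqslant1-\varepsilon,\qquad\lim_{n\to\infty}\frac{\|f_n-g_n\|}{1+\|f_n\|}=1\quad\text{almost surely}.$$

In particular, $\inf_n\mathbf E\|f_n-g_n\|\geqslant(1-\varepsilon)^2$, and the bound doubles if the $f_n$ are densities. The values 1 and 2 cannot be exceeded, because $f_n\equiv0$ has error 1 and two densities are at distance at most 2.

If $\varphi$ is the standard normal density, $f$ is bounded, symmetric, unimodal and analytic. If $\varphi$ is the standard exponential density, $f$ is completely monotone on $(0,\infty)$. These restrictions therefore cost nothing in the constant. We also show after the proof that, if (1) is dropped, $g_n$ may be replaced by $g_{m_n}$ for any integers $m_n\to\infty$.

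For lighter tails, a smaller bound still holds at every sample size.

**Second Theorem.** *There is a universal constant $c>0$ with the following property. Let $0<a_n\leqslant1$, with $a_n$ nonincreasing and $a_n\log(2n)$ nondecreasing. For every sequence of estimates $f_n$ there is a bounded, unimodal, infinitely differentiable density $f$, satisfying (1) and $F(x)<1$ for all $x$, such that*

$$\mathbf E\|f_n-g_n\|\geqslant c\,a_n\quad\text{for all } n.$$

Our last result is a converse to both theorems.

**Third Theorem.** *There are universal constants $C,c'>0$ and one fixed sequence of densities $h_n$, not depending on the data, with the following property. Let $f$ be bounded and unimodal, and let (1) hold for a nonincreasing sequence $a_n$ with limit $\lambda\geqslant0$. Then*

$$\liminf_{n\to\infty}\|h_n-g_n\|\leqslant\min\Big(C\lambda,\ 2-\frac{c'}{1+\lambda}\Big).$$

*If moreover $F(x)<1$ for all $x$, then $\|h_n-g_n\|\leqslant C(a_n+1/\log n)$ for infinitely many $n$.*

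For bounded unimodal densities, the condition $a_n\to\infty$ in the Main Theorem therefore cannot be replaced by $a_n\equiv\lambda$, however large $\lambda$ is. For $a_n\equiv\lambda\leqslant1$, the best constant in Theorem 1 is of order $\lambda$; we do not determine its exact value. For bounded unimodal densities with a finite moment of some positive order, the best constant is zero. Under the assumptions of the Second Theorem, and with support unbounded to the right, $a_n$ is the exact order of the best bound valid for all $n$. For tails $O(x^{-p})$ this order is $1/\log n$.

The Third Theorem is not a consistency result, since we do not know which $n$ are good. It rests on a count. The sample sizes between $N$ and $eN$ allow about $N$ guesses at the same part of the tail. Under (1), roughly $\exp(a_N\log N/\delta)$ guesses cover the possible shapes of that part to within $\delta$. The two numbers balance when $\delta$ is of order $a_N$.

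The lower bounds use the scheme of Devroye (1995) and Beirlant and Devroye (1999): a random density, coupled samples, and an exponential inequality summed over $n$. For the Main Theorem we hide each mixture component in one of many positions on a logarithmic scale, and bound the overlap of $f_n$ and $g_n$. The geometric partitions in the other two proofs follow Birgé's (1987) treatment of monotone densities.

## 2. Proofs

**Proof of the Main Theorem.** Choose integers $r_k\to\infty$ with $r_1\geqslant\max(20,4/\varepsilon)$ and $r_{k+1}-r_k\in\{0,1\}$, growing so slowly that

$$31r_k^5\leqslant\inf_{n\geqslant2^{k-2}}a_n\quad\text{for all large } k.$$

Partition $[0,\infty)$ into blocks $[y_k,y_{k+1})$, $k\geqslant1$. Block $k$ consists of $K_k=5kr_k^3$ cells, and each of these consists of $r_k$ slots of length $2r_k$. Thus $y_{k+1}\leqslant10k^2r_k^5$. Number all cells $j=1,2,\dots$, and put $p_j=2^{-k}/K_k$ when cell $j$ lies in block $k$.

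A parameter $b=(b_1,b_2,\dots)$ selects one slot in every cell. Let $\theta_j$ be the midpoint of the slot selected in cell $j$, and let $\sigma_j=e^{\theta_j}$. Let $A_j$ be the set of $x$ for which $\log|x|$ lies in that slot. Take independent variables $W_i,Z_i$, where $\mathbf P\{W_i=j\}=p_j$ and $Z_i$ has density $\varphi$, and set

$$X_i=\sigma_{W_i}Z_i.$$

For each $b$, this is a sample from a mixture of the required form.

Every such mixture satisfies (1). Indeed, for $k=\lceil\log_2n\rceil+1$,

$$\mathbf P\{X_1>2ne^{y_{k+1}}\}\leqslant2^{-k}+\mathbf P\{|Z_1|>2n\}\leqslant1/n,$$

and $y_{k+1}+\log(2n)\leqslant31r_k^5\log^2n\leqslant a_n\log^2n$ for large $n$.

Now fix $n$. From here on, let $k=k_n$ be the least $k\geqslant1$ with $n2^{1-k}\leqslant r_k$, and write $r=r_k$. Then $k_n\to\infty$ and $\log n\leqslant kr$. If $k>1$, minimality gives $n2^{1-k}>(r-1)/2$. Call a cell *high* if it lies in block $k$ or later, and *low* otherwise. The high cells have total probability $2^{1-k}$, and each satisfies $np_j\leqslant\gamma$, where $\gamma=r/K_k$.

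We first show that, for every $b$, $g_n$ is concentrated on the sets $A_j$ of the high cells. Put

$$g_{nj}(x)=\frac{np_j}{\sigma_j}\varphi\Big(\frac x{\sigma_j}\Big)F^{n-1}(x),\qquad g_n^*=\sum_{j\text{ high}}g_{nj}I_{A_j}.$$

Then $g_n=\sum_jg_{nj}$. The integral of $g_{nj}$ is the probability that the maximum comes from cell $j$, and is at most $np_j$. The assumptions on $\varphi$ give $\mathbf P\{|\log|Z_1||\geqslant r\}\leqslant3e^{-r}$. So the high cells contribute at most $3re^{-r}$ to $\int(g_n-g_n^*)$.

Low cells exist only if $k>1$. If the maximum comes from one of them, then either no observation from a high cell reaches $e^{y_k}$, or some observation from a low cell does. An observation from a high cell reaches this level whenever $Z_i\geqslant e^{-r}$. The first event thus has probability at most

$$\exp\Big(-\frac{r-1}2\Big(\frac12-e^{-r}\Big)\Big)\leqslant e^{-r/5}.$$

For $l\geqslant0$, block $k-1-l$ produces at most $r2^l$ observations on average, and its cells satisfy $y_k-\theta_j\geqslant r-1+2l$. By Markov's inequality, the second event has probability at most $\sum_{l\geqslant0}r2^le^{1-r-2l}\leqslant4re^{-r}$. Since $r\geqslant20$,

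$$\int(g_n-g_n^*)\leqslant7re^{-r}+e^{-r/5}\leqslant\frac1r.$$

It follows that

$$\int\min(|f_n|,g_n)\leqslant\frac1r+\gamma V,\qquad V=\sum_{j\text{ high}}V_j,\qquad V_j=\min\Big(1,\frac1\gamma\int_{A_j}|f_n|\Big).\tag{2}$$

Next, replace $b$ by a random $B$ whose coordinates are independent, uniform, and independent of all $W_i,Z_i$. Condition on $\mathscr D_n=(W_i,Z_i,B_{W_i})_{i\leqslant n}$, which determines $f_n$. Let $N$ be the number of $i\leqslant n$ for which $W_i$ is high. The high cells among $W_1,\dots,W_n$ contribute at most $N$ to $V$.

In the other high cells, the selected slots are still independent and uniform. Each of these cells has at least $r$ slots, and all slots are disjoint. Hence the corresponding $V_j$ are conditionally independent, with conditional means summing to at most $\|f_n\|/(r\gamma)$. As $e^v\leqslant1+2v$ on $[0,1]$,

$$\mathbf E\{e^V\mid\mathscr D_n\}\leqslant\exp\Big(N+\frac{2\|f_n\|}{r\gamma}\Big).$$

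The variable $N$ is binomial with mean at most $r$, so $\mathbf Ee^N\leqslant e^{2r}$. Let $E_n$ be the event $\gamma V>(1+2\|f_n\|)/r$. By Markov's inequality,

$$\mathbf P\{E_n\}\leqslant e^{-1/(r\gamma)}\,\mathbf Ee^N\leqslant e^{2r-5kr}\leqslant e^{-3kr}\leqslant\frac{e^{-r_1}}{n^2}.\tag{3}$$

Summing over $n$ and using Fubini's theorem, we find a fixed $b$ under which $\sum_n\mathbf P_b\{E_n\}\leqslant2e^{-r_1}\leqslant\varepsilon$. Outside $E_n$, (2) gives

$$\|f_n-g_n\|\geqslant1+\|f_n\|-2\int\min(|f_n|,g_n)\geqslant\Big(1-\frac4{r_{k_n}}\Big)(1+\|f_n\|).$$

The first assertion follows from the union bound. The second follows from the Borel–Cantelli lemma, since $r_{k_n}\to\infty$ and the ratio never exceeds 1. □

**Remark.** To treat $g_{m_n}$ with $m_n\to\infty$, define $k_n$ and derive (2) with $m_n$ in place of $n$. That derivation works for any nondecreasing positive integers $K_k$. Only finitely many $n$ have $k_n=k$, so we can take $K_k\geqslant r_k^2(3n+r_k)$ for all of them. Since $N\leqslant n$, the first inequality in (3) gives $\mathbf P\{E_n\}\leqslant e^{-r_1-2n}$. The proof ends as before, without (1).

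**Proof of the Second Theorem.** Put $\varepsilon_k=a_{2^{k-1}}/48$, so that $k\varepsilon_k$ is nondecreasing. Partition $[1,\infty)$ into consecutive blocks, where block $k$ consists of $16k$ cells of the form $[e^\xi,e^{\xi+\varepsilon_k})$. On block $k$ let

$$f_0(x)=\frac{\pi_k}{\varepsilon_kx},\qquad\pi_k=\frac{2^{-k}}{16k}.$$

This is a decreasing density on $[1,\infty)$, and each cell of block $k$ has mass $\pi_k$. Call a cell *inner* unless it is the first or last of its block.

We make $f_0$ smooth without changing it, or its distribution function, on the inner cells. Near each downward jump, take two smooth nonincreasing replacements, one below $f_0$ and one above, and use the convex combination that preserves the mass. In the very first cell, level $f_0$ off smoothly towards the left, and let it fall smoothly to zero at the place that restores the mass. The result, still called $f_0$, is bounded, unimodal and infinitely differentiable.

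Fix a nonzero smooth function $w$ with compact support in $(0,1)$, such that $\int w=0$, $|w|\leqslant1/2$ and $|w'|\leqslant1/2$. Let $w_0=\max_u|\int_0^uw|$. Give each inner cell a sign $b_j$. If cell $j$ is $[e^\xi,e^{\xi+\varepsilon_k})$, define on it

$$f_b(x)=f_0(x)\Big(1+b_j\varepsilon_kw\Big(\frac{\log x-\xi}{\varepsilon_k}\Big)\Big).$$

Elsewhere let $f_b=f_0$. On an inner cell, $f_b'$ has the sign of $b_jw'-1-b_j\varepsilon_kw<0$. Thus $f_b$ is a bounded, smooth, unimodal density with support unbounded to the right. The cell masses do not depend on $b$, so on an inner cell $g_n$ depends only on the sign of that cell.

Given $n$, define $k\geqslant2$ by $2^{k-2}\leqslant n<2^{k-1}$. The assumptions give $a_n/96\leqslant\varepsilon_k\leqslant a_n/48$. The mass to the right of $\exp(16k^2\varepsilon_k)$ is at most $2^{1-k}<1/n$, and $16k^2\varepsilon_k\leqslant a_n\log^2n$ for large $n$. Hence (1) holds.

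Consider an inner cell of block $k$, and let $F_+,F_-$ be the distribution functions on it under the two signs. They agree at both ends, are at least $1-2^{1-k}$, and have maximal difference $2\pi_k\varepsilon_kw_0$. So the $L_1$ distance on this cell between the two versions of $g_n$ is at least

$$2\max|F_+^n-F_-^n|\geqslant4n(1-2^{1-k})^{n-1}\pi_k\varepsilon_kw_0\geqslant\frac{w_0\varepsilon_k}{16ek}\stackrel{\rm def}{=}\Delta.$$

Whatever $f_n$ is, at least one of the two signs makes its error on the cell at least $\Delta/2$.

Let $G_n$ be the event that none of $X_1,\dots,X_n$ falls in the $K=16k-2$ inner cells of block $k$. For every $b$, $\mathbf P_b\{G_n\}\geqslant1-n2^{-k}\geqslant1/2$. Now choose the signs independently and uniformly. On $G_n$ the likelihood does not involve the signs of block $k$, so these remain independent and uniform given the data. By Hoeffding's (1963) inequality, a binomial $(K,1/2)$ variable is below $K/4$ with probability at most $e^{-K/8}$. Since $K\Delta/8\geqslant w_0\varepsilon_k/24\geqslant w_0a_n/2304$,

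$$\sum_{n\geqslant1}\mathbf P\Big\{G_n,\ \|f_n-g_n\|<\frac{w_0a_n}{2304}\Big\}\leqslant\sum_{k\geqslant2}2^{k-2}e^{1/4-2k}<\frac14.$$

The sum is therefore below $1/4$ for some fixed $b$. For this $b$ and every $n$, the error is at least $w_0a_n/2304$ with probability at least $1/4$. □

**Proof of the Third Theorem.** Let $\omega=\sup\{x:F(x)<1\}$. There are three cases:

- (a) $\omega=\infty$;
- (b) $\omega<\infty$ and $f(\omega-)=0$;
- (c) $\omega<\infty$ and $f(\omega-)>0$.

The sequence $h_n$ interleaves countably many *searches*, none of which depends on $f$ or on $a_n$. Partition the positive integers into infinitely many arithmetic progressions, and give one to each search. *Stage $t$* is the set of integers in $[e^t,e^{t+1})$. A progression of density $\delta$ has at least $\delta e^t$ members in stage $t$ when $t$ is large. At such a stage its search can try any list of at most $\delta e^t$ nonnegative integrable functions. To *try* $u$ at time $n$ means to set $h_n=H_nu$, where

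$$H_nu(x)=nu(x)\exp\Big(-n\int_x^\infty u\Big)+\exp\Big(-n\int u\Big)I_{[0,1]}(x).$$

This is a density. Any $h_n$ left unspecified is the uniform density on $[0,1]$.

In cases (a) and (b), $\rho=f/F$ is positive and nonincreasing on some interval $(m,\omega)$, and tends to 0 at $\omega$. On this interval put $R(x)=-\log F(x)=\int_x^\omega\rho$, so that $g_n=n\rho e^{-nR}$. If $0\leqslant u\leqslant\rho I_{(m,\omega)}$, then both $H_nu$ and $g_n$ dominate $nue^{-nR}$. Therefore

$$\|H_nu-g_n\|\leqslant2-2\int nue^{-nR}.\tag{4}$$

For large $s$, define $Q(s)\in(m,\omega)$ and $D(s)$ by

$$R(Q(s))=e^{-s},\qquad D(s)=-\log\rho(Q(s)).$$

The function $D$ is nondecreasing and tends to infinity. The integral of $\rho$ over $[Q(s),Q(s+1)]$ is at least $e^{-s-1}$, so

$$D(s)\leqslant s+1+\log\big(Q(s+1)-Q(s)\big).\tag{5}$$

The lists come from two lemmas.

**Lemma 1.** *Let $0<\eta\leqslant1$, $\mu>0$ and $z\in\mathbb R$, and let $d$ and $S\geqslant1$ be integers. There is a list $\mathscr V(\eta,\mu,z,d,S)$ of at most $e^{5S/\eta}$ nonnegative integrable functions with the following property. Suppose that $\rho$ is nonincreasing on $[x',x'']$, has integral $\mu$ there, and takes values in $[e^{-d-S},e^{-d}]$ there. If $x'\leqslant z\leqslant x'+\eta\mu e^d$, then some $u$ in the list satisfies $u\leqslant\rho I_{(x',x'']}$ and $\int u\geqslant(1-5\eta)\mu$.*

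**Proof.** Replacing $\rho$ by $y\mapsto e^d\rho(z+\mu e^d(y-1))$, we may assume that $\mu=1$, $d=0$ and $z=1$. Then $1-\eta\leqslant x'\leqslant1$ and $x''\leqslant1+e^S<e^{S+1}$. Set $\rho=0$ to the right of $x''$, and let $q=\lceil(S+1)/\eta\rceil\leqslant3S/\eta$.

List all functions that vanish outside $(1,e^{q\eta}]$, are nonincreasing on this interval, are constant on each $(e^{(i-1)\eta},e^{i\eta}]$, and take values in $\{1,e^{-\eta},\dots,e^{-q\eta},0\}$. Their number is $\binom{2q+1}q\leqslant4^q\leqslant e^{5S/\eta}$.

On the $i$th interval, let $u$ be $\rho(e^{i\eta})$ rounded down to an allowed value. Then $e^{-\eta}\rho(e^\eta x)\leqslant u(x)\leqslant\rho(x)$ for $x>1$. Since $\rho\leqslant1$ and $e^\eta-x'\leqslant3\eta$,

$$\int u\geqslant e^{-2\eta}\int_{e^\eta}^\infty\rho\geqslant e^{-2\eta}(1-3\eta)_+\geqslant1-5\eta.\qquad\square$$

**Lemma 2.** *Let $t,d,i$ and $J\geqslant1$ be integers, let $L\geqslant1$, and put $\sigma=e^{d-t-2J}$. There is a list $\mathscr U(t,J,L,d,i)$ of at most $\exp(12Le^J)$ nonnegative integrable functions with the following property. Let $f$ be in case (a) or (b), with $Q(t-J)$ defined. Write $d_j=\lfloor D(t+j)\rfloor$ and $S_j=d_{j+1}-d_j+1$. Suppose that $d=d_{-J}$, $i=\lceil Q(t-J)/\sigma\rceil$, and*

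$$\sum_{j=-J}^{J-1}e^{-|j|/2}S_j\leqslant L.\tag{6}$$

*Then some $u$ in the list satisfies $\|H_nu-g_n\|\leqslant C_0e^{-J}$ for all $n$ in stage $t$, where $C_0\geqslant2$ is universal.*

**Proof.** For $-J\leqslant j<J$, apply Lemma 1 on $[Q(t+j),Q(t+j+1)]$ with parameters $d_j$, $S_j$ and

$$\eta_j=e^{-J+|j|/2},\qquad\mu_j=(1-e^{-1})e^{-t-j},\qquad z_j=\sigma\lceil Q(t+j)/\sigma\rceil.$$

This is allowed because $\sigma\leqslant\eta_j\mu_je^{d_j}$. Let $u$ be the sum of the resulting $2J$ functions. Then $u\leqslant\rho I_{(m,\omega)}$.

We count the functions $u$ that can arise. Put $M=Le^{J/2}$. By (6), $\sum S_j\leqslant M$. So there are at most $2^M$ choices for the positive integers $S_j$, and these determine the $d_j$. Also

$$Q(t+J)-Q(t-J)\leqslant e^{J-t}e^{D(t+J)}\leqslant e^{J-t+d+M}=\sigma e^{3J+M}.$$

Given $i$, each $z_j$ thus has at most $e^{4J+M}$ possible values. Finally, $\sum5S_j/\eta_j\leqslant5Le^J$. The logarithm of the number of possibilities is at most

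$$M+2J(4J+M)+5Le^J\leqslant12Le^J.$$

Let $n$ be in stage $t$. The mass of $g_n$ outside $[Q(t-J),Q(t+J)]$ is at most $\exp(-e^J)+e^{1-J}\leqslant4e^{-J}$. On the $j$th interval, the integral of $g_n-nue^{-nR}$ is at most

$$5n\eta_j\mu_j\exp(-ne^{-t-j-1})\leqslant5e^{-J}\,e^{1-j+|j|/2}\exp(-e^{-j-1}).$$

The coefficients of $e^{-J}$ are summable over $j\in\mathbb Z$. Now apply (4). □

We next find stages at which (6) holds. Let $T$ be a large integer. The numbers $\lfloor D(k+1)\rfloor-\lfloor D(k)\rfloor+1$, for $T\leqslant k<4T$, sum to at most $D(4T)+3T$. Also $\sum_{j\in\mathbb Z}e^{-|j|/2}<5$. By averaging, there is an integer $t=t(T)\in[2T,3T)$ at which (6) holds for every $J\leqslant T$ with $L$ equal to

$$L(T)=15+5D(4T)/T.\tag{7}$$

*Case (a).* Let $N=\lceil e^{4T+2}\rceil$. For large $T$, condition (1) gives $Q(4T+1)\leqslant\exp(a_N\log^2N)$. Since $Q(4T)>0$, (5) and (7) yield

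$$D(4T)\leqslant5T+17a_NT^2,\qquad L(T)\leqslant40+85a_NT.\tag{8}$$

We also need a bound on the location index $i$. There are arbitrarily large $x$ with $x\rho(x)\leqslant\sqrt{R(x)}$, because $\rho/\sqrt R$ is integrable at infinity and $1/x$ is not. For such an $x$ and all $y\geqslant x$,

$$y\rho(y)\leqslant x\rho(x)+(y-x)\rho(y)\leqslant\sqrt{R(x)}+R(x)\leqslant2\sqrt{R(x)}.$$

Taking $T=\lceil-\log R(x)\rceil$, we obtain arbitrarily large integers $T$ such that

$$Q(s)e^{-D(s)}\leqslant4e^{-T/2}\quad\text{for all } s\geqslant T.\tag{9}$$

For the rest of case (a), $T$ is a large integer of this kind.

The first search tries, at stage $t$, all lists $\mathscr U(t,J,L,d,i)$ with

$$1\leqslant J\leqslant\log t,\qquad L=te^{-J}/120\geqslant1,\qquad0\leqslant d\leqslant t^3,\qquad0\leqslant i\leqslant e^{6t/7}.$$

Each list has at most $e^{t/10}$ members, so the total is $o(e^t)$.

Take $t=t(T)$, and let $J$ be the largest integer with $te^{-J}/120\geqslant L(T)$. Suppose that $J\geqslant1$. Then $J\leqslant\log t\leqslant T$, and (6) holds with $L=te^{-J}/120$. By (8), (9) and $T>t/3$, the values of $d$ and $i$ required in Lemma 2 satisfy

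$$0\leqslant d\leqslant t^3,\qquad0\leqslant i\leqslant1+4e\,t^2e^{t-T/2}\leqslant e^{6t/7}.$$

So some $n$ in stage $t$ has $\|h_n-g_n\|\leqslant C_0e^{-J}$. If $J\leqslant0$, this inequality is trivial. In both cases $e^{-J}\leqslant120eL(T)/t$. Since $n\leqslant N$ and $\log n\leqslant2t$, (8) gives

$$\|h_n-g_n\|\leqslant C(a_n+1/\log n).$$

This holds for infinitely many $n$, which proves both the rate and the bound $C\lambda$.

For the other bound we use one search for each integer $\ell\geqslant1$. At stage $t$ it tries all lists $\mathscr V(1/10,\mu,i\mu e^d/10,d,S)$ with

$$\mu=e^{-s}-e^{-s-1/\ell},\qquad s\in\{t,t+1/\ell,\dots,t+1-1/\ell\},$$

and with integers $0\leqslant d\leqslant t^3$, $1\leqslant S\leqslant t/500$ and $0\leqslant i\leqslant e^{6t/7}$. Again the total is $o(e^t)$.

Take $\ell=\lceil10^4(1+\lambda)\rceil$. By (8), $D(4T)\leqslant17(1+\lambda)T^2$. Divide $[2T,3T]$ into $\ell T$ equal intervals. On one of them, say $[s,s+1/\ell]$, the function $D$ increases by at most $17T/10^4$. Put

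$$t=\lfloor s\rfloor,\quad d=\lfloor D(s)\rfloor,\quad S=\lfloor D(s+1/\ell)\rfloor-d+1,\quad i=\lceil10Q(s)e^{-d}/\mu\rceil.$$

Then $0\leqslant d\leqslant t^3$ and $S\leqslant2+t/1000\leqslant t/500$. As $\mu\geqslant e^{-t-1}/\ell$, (9) gives $0\leqslant i\leqslant1+40e^2\ell e^{t-T/2}\leqslant e^{6t/7}$.

By Lemma 1, at some $n$ in stage $t$ the search tries a function $u\leqslant\rho$, supported in $[Q(s),Q(s+1/\ell)]$, with $\int u\geqslant\mu/2$. On this interval $nR\leqslant e$. By (4),

$$\|h_n-g_n\|\leqslant2-n\mu e^{-e}\leqslant2-e^{-e-1}/\ell\leqslant2-\frac{c'}{1+\lambda}.$$

This also holds infinitely often, and case (a) is complete. In the remaining cases we show that the limit inferior is zero.

*Case (b).* Here $Q(s)\to\omega$, so (5) gives $D(s)\leqslant s+1$ for large $s$. Hence $L(T)\leqslant40$ for large $T$. We use one search for each pair of positive integers $J,K$. At stage $t$ it tries all lists $\mathscr U(t,J,40,d,i)$ with

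$$A\leqslant d\leqslant t,\qquad|i|\leqslant1+Ke^{t+2J-d},$$

where $A=A(J,K)$ is a positive integer. The number of functions is at most

$$\exp(480e^J)\big(3t+4Ke^{t+2J-A}\big).$$

Choose $A$ so large that this is eventually below $\delta e^t$, where $\delta$ is the density of the progression assigned to the search.

Fix $K>|\omega|$ and $J$. Since $D(s)\to\infty$, the values of $d$ and $i$ required in Lemma 2 at $t=t(T)$ lie in these ranges for all large $T$. Thus $\liminf\|h_n-g_n\|\leqslant C_0e^{-J}$, and $J$ is arbitrary.

*Case (c).* Let $\kappa=f(\omega-)$, which is finite because $f$ is bounded. For $y<0$, the density of $n(Y_n-\omega)$ is

$$f(\omega+y/n)F^{n-1}(\omega+y/n)\to\kappa e^{\kappa y}.$$

By Scheffé's lemma, the convergence also holds in $L_1$.

We use one search for each rational $\kappa'>0$. The sum of $1/(n\log n)$ over the members $n\geqslant2$ of its progression diverges. We can therefore let a point $\omega_n$ travel back and forth across $[-1,1],[-2,2],\dots$, taking a step of length $1/(n\log n)$ at each such time $n$. Put

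$$h_n(x)=n\kappa'e^{n\kappa'(x-\omega_n)}I_{\{x<\omega_n\}}.$$

The point crosses $\omega$ infinitely often, so $n|\omega_n-\omega|\leqslant1/\log n$ along a subsequence. Along it,

$$\|h_n-g_n\|\to\int_{-\infty}^0|\kappa'e^{\kappa'y}-\kappa e^{\kappa y}|\,dy.$$

Letting $\kappa'\to\kappa$ completes the proof of the Third Theorem. □
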